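\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{itheorem}{Informal Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\flip}{\{\pm1\}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\domain}{\varOmega}
\newcommand{\T}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\rnorm}[1]{\|#1\|_{\mathcal{R}}}
\newcommand{\twonorm}[1]{\|#1\|_{L^2(\nu)}}
\newcommand{\infnorm}[1]{\|#1\|_{L^\infty(\nu)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
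\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Rnorm}{$\mathcal{R}$-norm}

\title{\textbf{A short proof that $\mathcal{R}$-norm minimizers for parity\\ are multi-directional and generalize poorly}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ardeshir, Hsu, and Sanford showed that the least \Rnorm{} of a two-layer ReLU network fitting $d$-variable parity is $\Theta(d)$, that ridge functions need $\Theta(d^{3/2})$, and that minimum-norm interpolation cannot learn parity from $o(d^2/\sqrt{\log d})$ samples. We give short proofs of these results from the definition of the norm. A pointwise bound on the Laplacian of a neuron replaces the count of hypercube edges cut by a hyperplane, and a second-moment calculation replaces the random matrix and concentration estimates. The proofs cover even and odd $d$ together, improve the constants, and extend the failure of learning to $o(d^2)$ samples.
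\end{abstract}

\section{Introduction}\label{sec:intro}

A wide neural network can fit its training data in many ways, and its accuracy on new inputs depends on which fit the learning rule prefers. For two-layer ReLU networks of unbounded width, a preference for small weights amounts to a preference for functions of small \emph{\Rnorm} \citep{sess19,owss19}; we recall the definition in Section~\ref{ssec:rnorm}. Given labeled points $(x_1,y_1),\dots,(x_n,y_n)$ in $\domain\times\R$, where $\domain\subset\R^d$, this leads to the exact and approximate variational problems
\begin{alignat}{2}
\inf_{g\colon\domain\to\R}\rnorm{g} &\quad\text{s.t.}\quad g(x_i)=y_i &\quad&\forall i\in[n], \tag{VP}\label{vp}\\
\inf_{g\colon\domain\to\R}\rnorm{g} &\quad\text{s.t.}\quad |g(x_i)-y_i|\le\epsilon &&\forall i\in[n]. \tag{$\epsilon$-VP}\label{evp}
\end{alignat}
\citet{ahs23} analyzed these problems for data labeled by the parity function $\chi(x)=x_1\cdots x_d$ on $\flip^d$. Although parity is a function of the single projection $x_1+\dots+x_d$, they found that the minimizers use many directions, and that minimizing the norm is a statistically inefficient way to learn it. The purpose of this paper is to prove their two main theorems more simply.

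\paragraph{Key message.}
The bounds for unrestricted networks come from two operators that are diagonal in the Fourier basis of the cube. The first is the Laplacian, which multiplies the coefficient of $\chi$ by $d$. The Laplacian of a neuron has mean zero and is bounded above by the same neuron with its bias removed. Its $L^1$ norm is therefore at most $1$, and the neuron has correlation at most $1/d$ with $\chi$. The second operator is convolution with one fixed neuron, which turns homogeneous polynomials into networks. In degree $d$ it fits the whole parity dataset, and in degree $4$ it fits a random sample.

\subsection{Our contributions}\label{ssec:contrib}

We prove the following versions of Informal Theorems~1 and~2 of \citet{ahs23}. Each implies the original.

\begin{itheorem}[The cost of parity, with and without a ridge constraint]\label{ithm:structure}
Let $d\ge2$ and $\epsilon\in[0,1)$, and take as data all $2^d$ points of the cube, labeled by $\chi$.
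\begin{itemize}
\item The value of \eqref{evp} lies between $(1-\epsilon)d$ and $(1-\epsilon)\sqrt8\,d$. In particular, \eqref{vp} has value $\Theta(d)$.
\item Over ridge functions, the value of \eqref{evp} is exactly $2(1-\epsilon)(d-1)\sqrt d$.
\end{itemize}
\end{itheorem}

Since $\sqrt8\,d<2(d-1)\sqrt d$ for $d\ge4$, no minimizer is a ridge function in any of these dimensions. The ridge value is computed in Section~\ref{ssec:ridge}, and the two unrestricted bounds are proved in Sections~\ref{ssec:ub} and~\ref{ssec:lb}.

\begin{itheorem}[Minimum-norm interpolation needs quadratically many samples]\label{ithm:gen}
Take as data $n=o(d^2)$ independent uniform points of the cube, labeled by $\chi$. With probability $1-o(1)$, all solutions of \eqref{vp} have mean squared error at least $1-o(1)$ on the cube.
\end{itheorem}

The original statement has $n=o(d^2/\sqrt{\log d})$ and probability $1/2$. Section~\ref{sec:gen} gives the proof and the extension of both theorems to parities on a subset of the variables.

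All proofs of these two theorems are in the body of the paper. The only outside facts they use are the Cauchy--Schwarz and Markov inequalities, elementary linear algebra, and two standard estimates for binomial coefficients. Appendix~\ref{asec:exact}, on which nothing else depends, shows that our interpolant of the full dataset is an exact minimizer. We do not revisit the supplementary results of \citet{ahs23} on width, on learning from $O(d^3)$ samples, or on other periodic targets.

\subsection{Related work}\label{ssec:related}

\paragraph{The earlier proofs.}
The only previous proofs of these theorems that we know are those of \citet{ahs23}. We keep their overall plan, their monotone path for ridge functions, and their idea of averaging over the directions in $\flip^d$. The changes are in the three estimates that take most of the work.
\begin{itemize}
\item They bound the correlation of a neuron with parity by $8/d$. The argument sums over two-dimensional faces of the cube, invokes the theorem of \citet{oneil71} on the number of edges that a hyperplane cuts, and selects two coordinates that have both small weights and few cut edges. Lemma~\ref{lem:corr} obtains $1/d$ with none of these steps.
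\item They fit a sample with the cap construction of \citet{bln21}. This requires splitting the sample into groups with equal labels, bounding the least singular value of a random matrix for each group, and proving subgaussian tails conditionally on the labels. Lemma~\ref{lem:sample} uses one second moment and treats all labelings at once.
\item For ridge functions they use an external formula for the \Rnorm{} as the total variation of a derivative, together with a mean value lemma for Lipschitz functions. Working with slopes of chords makes both unnecessary.
\end{itemize}

\paragraph{Convexity and the Laplacian.}
Bounding the Laplacian of a convex function pointwise on the cube is the device behind the proof of the sharp Khinchin--Kahane inequality by \citet{lo94}; see also \citet[Exercise~2.55]{odonnell14}. There it yields a variance bound. We use it to get an $L^1$ bound, and hence a bound on each Fourier coefficient.

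\paragraph{Harmonic constructions and memorization.}
\citet{bach17} bounds variation norms by diagonalizing the ReLU integral operator on the sphere, and Lemma~\ref{lem:conv} is a counterpart on the cube. \citet{belm20} use Hermite polynomials to memorize $n$ well-spread points with total weight of order $\sqrt n$, up to logarithmic factors and in their normalization. Gram matrices of fixed-degree features that are close to the identity are a familiar tool for kernel methods \citep{gmmm21}. Lemma~\ref{lem:sample} is an elementary instance of these ideas.

\paragraph{Other work on parity and shallow networks.}
\citet{ss25} study the hardness of learning a fixed parity by gradient methods. \citet{zr27} bound the correlation of neurons with a smoothed parity in order to separate depths, and \citet{dr27} compute a related weight cost for Boolean functions of four and five variables. These works address different questions from the two theorems above.

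\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}\label{ssec:notation}

Throughout, $d\ge2$ and $\domain:=\{x\in\R^d:\|x\|_2\le\sqrt d\}$. Let $t_+:=\max\{t,0\}$. A \emph{neuron} is a function $r_{w,b}(x):=(w^\T x+b)_+$ with $w\in\sph$ and $|b|\le\sqrt d$. A \emph{ridge function} has the form $g(x)=\phi(w^\T x)$ with $w\in\sph$; we assume no regularity of $\phi$.

Random objects are set in bold. Let $\nu$ be the uniform distribution on $\flip^d$, and write $\ip{g}{h}:=\E[g(\bx)h(\bx)]$ for $\bx\sim\nu$. The monomials $\chi_S(x):=\prod_{j\in S}x_j$, for $S\subseteq[d]$, are orthonormal for this inner product, and $\chi=\chi_{[d]}$. The coordinatewise product of two vectors is $x\odot z$.

\subsection{The \Rnorm{} and linear tests}\label{ssec:rnorm}

The \Rnorm{} $\rnorm{g}$ of $g\colon\domain\to\R$ is the infimum of the total variation $|\mu|$ over all representations
\begin{equation}\label{eq:rep}
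g(x)=\int r_{w,b}(x)\,\mu(\mathrm{d}w,\mathrm{d}b)+v^\T x+c\qquad\forall x\in\domain,
\end{equation}
where $\mu$ is a finite signed measure on $\sph\times[-\sqrt d,\sqrt d]$, $v\in\R^d$, and $c\in\R$. It is $\infty$ if there is no such representation. Thus a finite network $\sum_ja_jr_{w^{(j)},b^{(j)}}$ plus an affine function has \Rnorm{} at most $\sum_j|a_j|$. Lower bounds come from the following usual observation.

\begin{lemma}\label{lem:test}
Let $\Lambda(g)$ be a fixed linear combination of the values of $g$ at finitely many points of $\domain$. If $\Lambda$ vanishes on affine functions and $|\Lambda(r)|\le1$ for every neuron $r$, then $\rnorm{g}\ge|\Lambda(g)|$ for every $g$.
\end{lemma}

\begin{proof}
For any representation \eqref{eq:rep}, we have $|\Lambda(g)|=|\int\Lambda(r_{w,b})\,\mu(\mathrm{d}w,\mathrm{d}b)|\le|\mu|$.
\end{proof}

\section{Minimizers for the full parity dataset use many directions}\label{sec:structure}

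This section proves Informal Theorem~\ref{ithm:structure}. For the full dataset, the constraint in \eqref{evp} reads $\infnorm{g-\chi}\le\epsilon$.

\subsection{Ridge functions need \Rnorm{} $\Theta(d^{3/2})$}\label{ssec:ridge}

\begin{theorem}\label{thm:ridge}
For $\epsilon\in[0,1)$, the least \Rnorm{} of a ridge function $g$ with $\infnorm{g-\chi}\le\epsilon$ is $2(1-\epsilon)(d-1)\sqrt d$.
\end{theorem}

Along a monotone path through the cube, the slopes of $g$ alternate in sign, while one neuron can change slope by at most $1$ in total.

\begin{proof}
Let $g(x)=\phi(w^\T x)$ satisfy the constraint. Flipping any coordinate of a point of the cube changes the sign of $g$, so no $w_j$ is zero. Number the coordinates so that $|w_1|$ and $|w_d|$ are the two largest of the $|w_j|$. Start at the vertex $x^{(0)}:=-\sign(w)$ and flip coordinates $1,\dots,d$ in turn to get $x^{(1)},\dots,x^{(d)}$. The numbers $t_j:=w^\T x^{(j)}$ satisfy $t_j-t_{j-1}=2|w_j|$ and $t_jw\in\domain$. For $f\colon\domain\to\R$, define
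\[
s_j(f):=\frac{f(t_jw)-f(t_{j-1}w)}{t_j-t_{j-1}},\qquad
\Lambda(f):=\sum_{j=1}^{d-1}(-1)^j\bigl(s_{j+1}(f)-s_j(f)\bigr).
\]
Clearly $\Lambda$ vanishes on affine functions. For a neuron $r=r_{u,b}$, the function $t\mapsto r(tw)$ is convex with slopes between $0$ and $u^\T w$. Hence $s_j(r)$ is nondecreasing in $j$, and $|\Lambda(r)|\le s_d(r)-s_1(r)\le|u^\T w|\le1$.

The values $g(t_jw)=g(x^{(j)})$ alternate in sign and have magnitude at least $1-\epsilon$. So the slopes $s_j(g)$ alternate in sign, and $|s_j(g)|\ge(1-\epsilon)/|w_j|$. By Lemma~\ref{lem:test},
\[
\frac{\rnorm{g}}{1-\epsilon}\ge\sum_{j=1}^{d-1}\Bigl(\frac1{|w_j|}+\frac1{|w_{j+1}|}\Bigr)
\ge\Bigl(2-\frac2d\Bigr)\sum_{j=1}^d\frac1{|w_j|}\ge2(d-1)\sqrt d .
\]
The middle step uses the numbering of the coordinates. The last uses Cauchy--Schwarz twice: $\sum_j1/|w_j|\ge d^2/\|w\|_1\ge d^{3/2}$.

For equality, take $w=\vec1/\sqrt d$, and let $\phi$ interpolate linearly between the values $(1-\epsilon)(-1)^{d-j}$ at the points $(2j-d)/\sqrt d$, $0\le j\le d$. Then $g=(1-\epsilon)\chi$ on the cube. Each of the $d-1$ interior breakpoints costs one neuron with coefficient $\pm2(1-\epsilon)\sqrt d$.
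\end{proof}

\subsection{Averaging one neuron fits parity with \Rnorm{} $O(d)$}\label{ssec:ub}

\begin{theorem}\label{thm:ub}
There is a finite network $g$ with $g=\chi$ on $\flip^d$ and $\rnorm{g}\le\sqrt8\,d$.
\end{theorem}

Multiplying by $1-\epsilon$ gives the upper bound for \eqref{evp}. The theorem is the case $k=d$, $h=\chi$ of the next lemma. The case $k=4$ is for use in Section~\ref{sec:gen}.

\begin{lemma}\label{lem:conv}
Let $h=\sum_{|S|=k}a_S\chi_S$, where $k=d$ or $k=4\le d$. There is a finite network $g$ that equals $h$ on $\flip^d$ and satisfies
\[
\rnorm{g}\le\sqrt8\,d\,\|a\|_2\quad\text{if }k=d,\qquad\qquad
\rnorm{g}\le\sqrt8\,d^2\,\|a\|_2\quad\text{if }k=4.
\]
\end{lemma}

\begin{proof}
Choose $\beta\in\{0,1\}$ with $\beta\equiv d\pmod2$, let $\bz\sim\nu$, and define the finite network
\[
Th(x):=\frac1{\sqrt d}\E\bigl[h(\bz)\,(\bz^\T x+\beta)_+\bigr].
\]
Since $\bz/\sqrt d$ is a unit vector, $\rnorm{Th}\le\E|h(\bz)|\le\|a\|_2$. For $x\in\flip^d$, replacing $\bz$ by $\bz\odot x$ and using the symmetry of the coordinates shows that
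\[
Th(x)=\lambda_kh(x),\qquad\text{where}\quad
\lambda_k:=\frac1{\sqrt d}\E\bigl[\bz_1\cdots\bz_k\,(\bz_1+\dots+\bz_d+\beta)_+\bigr].
\]
We take $g:=Th/\lambda_k$, so it remains to bound $|\lambda_k|$ from below.

Let $\bs:=\bz_3+\dots+\bz_d+\beta$, which is an even integer. For even $s$, the second difference $(s+2)_+-2s_++(s-2)_+$ is $2$ if $s=0$ and is $0$ otherwise. Averaging over $\bz_1$ and $\bz_2$ first therefore gives
\begin{equation}\label{eq:lambda}
\lambda_k=\frac{p}{2\sqrt d}\,\E[\bz_3\cdots\bz_k\mid\bs=0],\qquad
p:=\Prob[\bs=0]=2^{-(d-2)}\binom{d-2}{\lfloor(d-2)/2\rfloor}\ge\frac1{\sqrt{2d}}.
\end{equation}
(For the inequality, $p=1$ if $d=2$, and otherwise $p=4^{-m}\binom{2m}{m}\ge1/(2\sqrt m)$ with $m=\lfloor(d-1)/2\rfloor$.)

Given $\bs=0$, the number of $-1$'s among $\bz_3,\dots,\bz_d$ is fixed, and so is their product. Hence $|\lambda_d|=p/(2\sqrt d)\ge1/(\sqrt8\,d)$. For $k=4$, expand the square in $(\bz_3+\dots+\bz_d)^2=\beta$, which holds when $\bs=0$, to get
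\[
(d-2)+(d-2)(d-3)\E[\bz_3\bz_4\mid\bs=0]=\beta .
\]
The conditional expectation is thus $-1/(d-3)$ or $-1/(d-2)$, and $|\lambda_4|\ge1/(\sqrt8\,d^2)$.
\end{proof}

\subsection{Correlating with parity requires \Rnorm{} $\Omega(d)$}\label{ssec:lb}

The matching lower bound needs only approximation in $L^2(\nu)$. In particular, it shows that the value of \eqref{evp} is at least $(1-\epsilon)d$.

\begin{theorem}\label{thm:lb}
Every $g\colon\domain\to\R$ satisfies $\rnorm{g}\ge d\,\bigl(1-\twonorm{g-\chi}\bigr)$.
\end{theorem}

It rests on the following estimate for one neuron.

\begin{lemma}\label{lem:corr}
Every neuron $r$ and every $S\subseteq[d]$ satisfy $|S|\cdot|\ip{r}{\chi_S}|\le1$.
\end{lemma}

\begin{proof}
Let $r=r_{w,b}$. Write $x^{\oplus j}$ for $x$ with its $j$th coordinate flipped, and consider the Laplacian
\[
Lr(x):=\frac12\sum_{j=1}^d\bigl(r(x)-r(x^{\oplus j})\bigr),\qquad x\in\flip^d .
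\]
Flipping coordinate $j$ preserves $\nu$, and it negates $\chi_S$ exactly when $j\in S$. Hence $\ip{Lr}{\chi_S}=|S|\ip{r}{\chi_S}$. Taking $S=\emptyset$ shows that $Lr$ has mean zero.

If $r(x)=0$, then $Lr(x)\le0$ because $r\ge0$. Otherwise $r(x)=w^\T x+b$ and $r(x^{\oplus j})\ge w^\T x+b-2w_jx_j$, so $Lr(x)\le w^\T x$. In both cases $Lr(x)\le(w^\T x)_+$. A random variable $X$ of mean zero has $\E|X|=2\E X_+$, so for $\bx\sim\nu$,
\[
|S|\cdot|\ip{r}{\chi_S}|\le\E|Lr(\bx)|=2\E\bigl(Lr(\bx)\bigr)_+\le2\E(w^\T\bx)_+=\E|w^\T\bx|\le\|w\|_2=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Since $d\ge2$, the test $\Lambda(g):=d\ip{g}{\chi}$ vanishes on affine functions. Lemmas~\ref{lem:test} and~\ref{lem:corr} give $\rnorm{g}\ge d\ip{g}{\chi}$, and $\ip{g}{\chi}=1+\ip{g-\chi}{\chi}\ge1-\twonorm{g-\chi}$.
\end{proof}

\section{Minimizers for a sample of size $o(d^2)$ do not generalize}\label{sec:gen}

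Now let $\bx_1,\dots,\bx_n\sim\nu$ be independent. Informal Theorem~\ref{ithm:gen} is the case $n=o(d^2)$ of the following bound.

\begin{theorem}\label{thm:gen}
Let $d\ge4$. With probability at least $1-(32n/d^2)^2$, every solution $\bg$ of \eqref{vp} for the dataset $\{(\bx_i,\chi(\bx_i))\}_{i\in[n]}$ satisfies
\[
\twonorm{\bg-\chi}\ge1-64\sqrt n/d .
\]
\end{theorem}

By Theorem~\ref{thm:lb}, it is enough to find one cheap interpolant. We fit the sample with a homogeneous quartic and convert it to a network.

\begin{lemma}\label{lem:sample}
Let $d\ge4$. With probability at least $1-(32n/d^2)^2$, for every $y\in\flip^n$ there is a finite network $g$ with $g(\bx_i)=y_i$ for all $i\in[n]$ and $\rnorm{g}\le64\sqrt n$.
\end{lemma}

\begin{proof}
Let $N:=\binom d4\ge(d/4)^4$. Let $\bA$ be the $n\times N$ matrix with entries $\chi_S(\bx_i)$, $|S|=4$, and put $\bG:=\bA\bA^\T/N$. The diagonal entries of $\bG$ are $1$. For $i\ne j$, the point $\bx_i\odot\bx_j$ is uniform on the cube, so orthonormality gives
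\[
\E\bG_{ij}^2=\E\Bigl(\frac1N\sum_{|S|=4}\chi_S(\bx_i\odot\bx_j)\Bigr)^2=\frac1N .
\]
Thus the Frobenius norm satisfies $\E\|\bG-I\|_F^2\le n^2/N$. By Markov's inequality, $\|\bG-I\|_F\le1/2$ except with probability at most $4n^2/N\le(32n/d^2)^2$.

On this event all eigenvalues of $\bG$ are at least $1/2$. Given $y$, the vector $a:=\bA^\T\bG^{-1}y/N$ satisfies
\[
\bA a=y,\qquad\|a\|_2^2=y^\T\bG^{-1}y/N\le2n/N .
\]
So $h:=\sum_{|S|=4}a_S\chi_S$ fits the labels, and Lemma~\ref{lem:conv} supplies a network that fits them with \Rnorm{} at most $\sqrt8\,d^2\sqrt{2n/N}\le64\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
On the event of Lemma~\ref{lem:sample}, every solution has $\rnorm{\bg}\le64\sqrt n$. Apply Theorem~\ref{thm:lb}.
\end{proof}

For $n\ll d^2/\log d$, the cap construction in \citet{ahs23} has the smaller norm $O(n\sqrt{\log d}/d)$. The theorem only needs the norm to be $o(d)$, which Lemma~\ref{lem:sample} achieves on the larger range $n=o(d^2)$.

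\begin{remark}[Parities on a subset]
The same proofs apply to $\chi_S$ with $k:=|S|\ge2$. Lemma~\ref{lem:corr} gives Theorem~\ref{thm:lb} with $k$ in place of $d$. Since Lemma~\ref{lem:sample} allows any labels, Theorem~\ref{thm:gen} then holds with error at least $1-64\sqrt n/k$. Theorems~\ref{thm:ridge} and~\ref{thm:ub} also hold with $k$ in place of $d$: build the networks on the coordinates in $S$, and in the ridge lower bound flip only those coordinates, using $\sum_{j\in S}w_j^2\le1$. Both informal theorems therefore hold, up to constants, whenever $|S|=\Omega(d)$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

The structural and statistical results for parity follow from one pointwise inequality for a neuron, two Fourier coefficients of a particular neuron, and the convexity of a neuron along a line. We have not determined the sample complexity of minimum-norm interpolation. Theorem~\ref{thm:gen} shows that order $d^2$ samples are necessary, and \citet{ahs23} show that order $d^3$ suffice when the output is clipped. By Theorem~\ref{thm:lb}, a version of Lemma~\ref{lem:sample} with norm $O(\sqrt{n/d})$ for $n\le d^3$ would raise the lower bound to order $d^3$.

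\appendix

\section{The exact value of the variational problem}\label{asec:exact}

This appendix is not needed for the main theorems. It uses the chain decomposition of \citet{btk51}: the cube $\flip^m$ can be partitioned into $\binom{m}{\lfloor m/2\rfloor}$ paths, each step of which changes a single $-1$ to $+1$. The argument is in the spirit of the Littlewood--Offord bound of \citet{erdos45}.

\begin{proposition}
With $p$ as in \eqref{eq:lambda}, the value of \eqref{vp} for the full parity dataset is $2\sqrt d/p=(\sqrt{2\pi}+o(1))\,d$.
\end{proposition}

\begin{proof}
The network $T\chi/\lambda_d$ from Lemma~\ref{lem:conv} fits the data and has \Rnorm{} at most $2\sqrt d/p$. For the reverse inequality, by Lemma~\ref{lem:test} it suffices to show that $|\ip{r_{w,b}}{\chi}|\le p/(2\sqrt d)$ for every neuron. After permuting coordinates and changing their signs, we may assume $0\le w_1\le\dots\le w_d$, so that $w_1\le1/\sqrt d$. Averaging over the first two coordinates gives
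\[
\ip{r_{w,b}}{\chi}=\tfrac14\E\bigl[\bx_3\cdots\bx_d\;\psi(w_3\bx_3+\dots+w_d\bx_d+b)\bigr],
\]
where
\[
\psi(t):=(t+w_1+w_2)_+-(t-w_1+w_2)_+-(t+w_1-w_2)_++(t-w_1-w_2)_+ .
\]
The graph of $\psi$ is a trapezoid of height $2w_1$. Thus $\psi(t)=\int_0^{2w_1}\mathbf{1}\{\psi(t)>u\}\,\mathrm{d}u$, and each set $\{\psi>u\}$ is an interval.

Partition $\flip^{d-2}$ into $2^{d-2}p$ paths as above. Along one path, the argument of $\psi$ is nondecreasing and the sign $x_3\cdots x_d$ alternates. The vertices with $\psi>u$ are therefore consecutive, and their signs sum to $0$ or $\pm1$. Integrating over $u$ and summing over the paths yields $|\ip{r_{w,b}}{\chi}|\le\frac14\cdot2w_1\cdot p\le p/(2\sqrt d)$. The asymptotic value follows from Stirling's formula.
\end{proof}

\end{document}
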